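\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}

\title{Scale-free Heavy-tailed Mean Estimation Needs Quadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-pass estimation of a heavy-tailed mean in $\R^p$ under the Mahalanobis loss, which measures the error in each direction against the standard deviation in that direction. From $N$ samples, the running average has squared error $p/(N\delta)$ with probability $1-\delta$. With $O(p^2\log(1/\delta))$ memory this improves to $O(p\log(1/\delta)/N)$. We prove that below quadratic memory it cannot be improved by more than a constant factor. Every estimator with at most $p^2/32$ real registers has worst-case squared error $\Omega(p/(N\delta))$, for all $N$ and all $\delta\le 1/100$. The running average remains minimax optimal under any finite number of bounded moments. In an explicit range of parameters we prove the same lower bound for arbitrary algorithms whose memory is counted in bits. As consequences, every affine-equivariant estimator with subquadratically many registers is a fixed weighted average, and no estimator with so few registers tolerates even one outlier in this loss.
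\end{abstract}

\section{Introduction}

The sample mean can be updated one observation at a time in $O(p)$ memory, but on heavy-tailed data its deviations grow polynomially in $1/\delta$, where $\delta$ is the failure probability. Robust estimators reduce this to $\log(1/\delta)$ \cite{catoni,minsker,lm19}, usually by storing the data. Tsai, Prasad, Balakrishnan and Ravikumar \cite{tsai} asked for three properties together: validity under heavy tails, exponential concentration, and streaming with $O(p)$ storage. They showed that clipped stochastic gradient descent has all three, with squared Euclidean error of order $\mathrm{tr}(\Sigma)\log(1/\delta)/N$ up to an initialization term. Das et al.\ \cite{das} later sharpened this rate.

These guarantees give up a property that the sample mean has. The sample mean estimates every linear functional of the mean to an accuracy proportional to that functional's own standard deviation. A Euclidean bound allows the same error in every direction, so it can be useless for a contrast between two highly correlated features. The loss that does not depend on the choice of coordinates is the Mahalanobis norm. In that loss the bounds of \cite{tsai,das} deteriorate with the condition number of $\Sigma$, whereas the best batch bound does not \cite{cc}. This leads to the following question.
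\begin{center}
\emph{Can a low-memory streaming estimator concentrate exponentially in every direction, each on its own scale?}
\end{center}
We show that it cannot. Until its memory is quadratic in the dimension, a streaming estimator cannot even improve on Chebyshev's inequality. Our contributions are as follows.

\begin{itemize}
\item We determine, up to constants, the minimax Mahalanobis error of estimators with at most $p^2/32$ real registers, for every sample size, confidence level and moment order $q\ge2$. The running average attains it (Theorem~\ref{thm:reg}, Corollary~\ref{cor:minimax}). The gap to batch estimation is that between $1/\delta$ and $\log(1/\delta)$.
\item We prove a finite-precision version. It places no restriction on the update rules and bounds the condition number of the hard distribution explicitly (Theorem~\ref{thm:word}).
\item We show that weighted averages are the only affine-equivariant estimators computable with subquadratically many registers. We also show that one outlier breaks every estimator with so few registers (Corollaries~\ref{cor:rigid} and~\ref{cor:outlier}).
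\end{itemize}
All of these follow from a structural result (Theorem~\ref{thm:lin}). When data lie close to an unknown subspace, a low-memory estimator responds \emph{linearly} to their displacements from it.

\subsection{Related Work}

\paragraph{Streaming robust estimation.}
Besides \cite{tsai,das}, Diakonikolas et al.\ \cite{dkpp} give streaming estimators with nearly linear memory under contamination. Their guarantees for the mean are also Euclidean, and our results do not contradict any of these. Wu, Wang and Deng \cite{wwd} study the mean squared error of finite-state estimators of a Gaussian mean.

\paragraph{Affine-equivariant estimation.}
Combining robustness with affine equivariance is a classical goal \cite{donoho}. Chen and Cherapanamjeri \cite{cc} show that with two moments the best batch squared Mahalanobis error is essentially $p\log(1/\delta)/N$. With more than two moments, Lugosi and Mendelson \cite{lm24} obtain sub-Gaussian bounds that depend on the direction. We are not aware of an earlier lower bound showing that limited memory forces polynomial dependence on $1/\delta$.

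\paragraph{Memory lower bounds.}
Raz \cite{raz} proved that learning parities needs quadratic memory or exponentially many samples. Over the reals, Dagan, Kur and Shamir \cite{dks} prove quadratic space bounds for linear prediction. Sharan, Sidford and Valiant \cite{ssv} show that subquadratic memory slows the recovery of a hidden hyperplane, and recent preprints \cite{openai} sharpen this to $\Omega(p\log(1/\epsilon))$ samples for accuracy $\epsilon$. Tradeoffs for non-Gaussian component analysis and for contaminated mean estimation appear in \cite{mst}. Our hard instances also hide a subspace, but hardness of learning it would not suffice for us. The running average lands very close to the subspace without learning it, and we must exclude that a robust estimator does the same.

\paragraph{Techniques.}
Rank arguments for real-valued messages go back to Abelson \cite{abelson}. The space of remembered equations in Appendix~\ref{app:reg} is a real analogue of the affine subspaces in \cite{raz}. Appendix~\ref{app:bits} adapts the density-restoring partitions of G\"o\"os, Pitassi and Watson \cite{gpw} to subspaces, in the spirit of the zooms of Khot, Minzer and Safra \cite{kms}. Its Fourier estimate follows Kaufman's approach to projection theorems \cite{kaufman}.

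\section{Background and Problem Formulation}

We observe independent samples $x_1,\dots,x_N$ from a distribution $P$ on $\R^p$ with unknown mean $\mu$ and unknown nonsingular covariance $\Sigma$. The loss of an estimate $\est$ is
\[
\|\est-\mu\|_\Sigma=\|\Sigma^{-1/2}(\est-\mu)\|=\sup_{v\ne0}\frac{|\ip{\est-\mu}{v}|}{\sqrt{v^\top\Sigma v}} .
\]
For $q\ge2$, let $\cP_q$ be the class of such distributions that satisfy
\[
\bigl(\E|\ip{x-\mu}{v}|^q\bigr)^{1/q}\le 2\sqrt q\,\sqrt{v^\top\Sigma v}\qquad\text{for all }v .
\]
For $q=2$ this is no restriction. We write $\|\cdot\|$ for the Euclidean and operator norms, $\Pi_F$ for the orthogonal projection onto $F$, and $F\ominus V$ for $F\cap V^\perp$. Unless subscripted by $q$, constants $c,C>0$ are universal.

A \emph{streaming estimator} starts from a state $S_0$, computes $S_t=F_t(S_{t-1},x_t)$, and outputs $\est=F_{N+1}(S_N)$. Its rules may depend on $t,N,p,q,\delta$ and measurably on a random seed, which is stored for free. We measure memory in two ways.

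\begin{enumerate}
\item \textbf{Registers.} The state lies in $\R^s$ and each $F_t$ is \emph{piecewise analytic}. This means that its domain is split into countably many Borel pieces, and on each piece it agrees with a real-analytic map defined on an open superset. The rule $F_t$ may also depend on the list of pieces visited so far, so discrete memory is free. This covers every terminating computation built from arithmetic, comparisons, roots, exponentials, logarithms and rounding. It also covers all semialgebraic operations, such as eigendecompositions and semidefinite programs. Clipped SGD uses $p$ registers. Some restriction on $F_t$ is needed, since one real number could hold the interleaved digits of the whole sample.
\item \textbf{Words.} The state consists of $s$ words of $b$ bits each. The maps $F_t$ are arbitrary measurable functions and read $x_t$ exactly.
\end{enumerate}

\section{Main Results}

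We first record what is achievable. Neither part of the following proposition is new. Part (b) is the rate of \cite{cc}, and we include a short proof based on their use of Helly's theorem to make the memory explicit.

\begin{proposition}\label{prop:upper}
Let $P\in\cP_q$ and $\delta\le1/2$. Each of the following holds with probability at least $1-\delta$.

(a) The running average has loss at most $C_q\,r_q(N,\delta)$, where
\[
r_q(N,\delta)=\sqrt{\frac{p+\log(1/\delta)}{N}}+\frac{\sqrt p}{N}\Bigl(\frac N\delta\Bigr)^{1/q}.
\]
(b) If $N\ge Cp\log(1/\delta)$, an estimator with $O(p^2\log(1/\delta))$ registers has loss at most $C\sqrt{p\log(1/\delta)/N}$.
\end{proposition}

Our main theorem says that the polynomial term in (a) cannot be removed without quadratic memory.

\begin{theorem}[Registers]\label{thm:reg}
Let $p\ge8$, $q\ge2$, $N\ge1$ and $\delta\le1/100$. For every streaming estimator with at most $p^2/32$ registers there is $P\in\cP_q$ such that, with probability greater than $\delta$,
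\begin{equation}\label{eq:main}
\|\est-\mu\|_\Sigma> c\,\frac{\sqrt p}{N}\Bigl(\frac N\delta\Bigr)^{1/q}.
\end{equation}
For $q=2$ the right side is $c\sqrt{p/(N\delta)}$.
\end{theorem}

\begin{theorem}[Words]\label{thm:word}
Let $q\ge2$, $\delta\le1/100$ and $T\ge1$, and suppose that
\[
p\le s\le cp^2/T^2,\qquad b\ge C\bigl(T\log p+\log(N/\delta)\bigr).
\]
Assume either (i) $N\le Tp$, or (ii) $q=2$ and $\delta\ge1/T$, with $N$ arbitrary. Then for every streaming estimator with $s$ words of $b$ bits there is $P\in\cP_q$, with $\|\mu\|\le1$ and $2^{-b}I\preceq\Sigma\preceq2^bI$, such that \eqref{eq:main} holds with probability greater than $\delta$.
\end{theorem}

\paragraph{Remarks:}
a) With two moments, loss $\alpha\le1$ requires $\Omega(p/(\alpha^2\delta))$ samples when there are at most $p^2/32$ registers. With $O(p^2\log(1/\delta))$ registers, $O(p\log(1/\delta)/\alpha^2)$ samples suffice. The gap is already present at confidence levels that do not depend on $p$.

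b) Theorem~\ref{thm:word} is not caused by rounding. For the distributions in its statement, the running average keeps its guarantee in fixed-point arithmetic with $O(p)$ words. Likewise the estimator of Proposition~\ref{prop:upper}(b) needs only $O(p^2\log(1/\delta))$ words.

c) The effect appears at polynomial condition numbers. Take $q=4$, $\delta=p^{-10}$ and $N$ a large constant multiple of $p$. Then words of $O(\log p)$ bits suffice in Theorem~\ref{thm:word}, and every estimator with $o(p^2)$ words has loss $\Omega(p^{9/4})$ at this confidence. The batch estimator of \cite{lm24} has loss $O(1)$.

d) Poor conditioning is essential, since the Euclidean bounds of \cite{tsai,das} apply when $\Sigma$ is well conditioned. In Theorem~\ref{thm:reg} the condition number depends on the estimator and is not quantified. In Theorem~\ref{thm:word} its logarithm grows linearly with $T$.

We now state the structural result behind both theorems. Write $p=d+m$. Let $B\in\R^{m\times d}$ and $g_1,\dots,g_N\in\R^d$ have independent standard normal entries. For $Z=(z_1,\dots,z_N)\in(\R^m)^N$, let $X(Z)$ be the stream
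\begin{equation}\label{eq:stream}
x_i=(g_i,\;Bg_i+z_i),\qquad i=1,\dots,N .
\end{equation}
When $m=1$ we write $B=\beta^\top$ and $Z=z\in\R^N$.

\begin{theorem}[Linear response]\label{thm:lin}
(a) Let $d\ge2$ and let $\est$ use at most $d^2/8$ registers. There is a random linear map $D$, determined by $B$, the $g_i$ and the seed, such that for every fixed $Z$,
\[
\frac{\est(X(\varphi Z))-\est(X(0))}{\varphi}\longrightarrow DZ\qquad\text{in probability as }\varphi\to0 .
\]
(b) Let $m=1$, $d\ge C$, $\lambda\ge\log d$, $n=\lfloor d/40\rfloor$ and $L=\lceil N/n\rceil$. Suppose that $L\bigl(M/(\lambda d)+3\bigr)\le d/40$. For every deterministic streaming algorithm with at most $2^M$ states there is a random triple $(W,\beta^\circ,\Lambda)$, with $\Lambda\in\R^{d\times N}$, that has the following property. For every $z$ with $\|z\|\le e^{-52\lambda L}$, on input $X(z)$,
\[
\TV\bigl((S_N,\beta),\,(W,\beta^\circ-\Lambda z)\bigr)\le d^{-5}.
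\]
\end{theorem}

\section{Consequences for Robust Estimation}

\subsection{Heavy-tailed Mean Estimation}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $p\le s\le p^2/32$, $q\ge2$ and $\delta\le1/100$. The smallest loss that an estimator with $s$ registers can guarantee over $\cP_q$ with probability $1-\delta$ lies between $c\,r_q(N,\delta)$ and $C_q\,r_q(N,\delta)$.
\end{corollary}

Thus no finite number of moments restores exponential concentration.

\subsection{Affine-equivariant Estimation}

An estimator is \emph{affine equivariant} if applying an invertible affine map to all observations applies the same map to the estimate.

\begin{corollary}[Rigidity]\label{cor:rigid}
Let $p\ge3$, and let $\est$ be a deterministic affine-equivariant estimator with at most $(p-1)^2/8$ registers. There are constants $w_1,\dots,w_N$ summing to one such that $\est=\sum_iw_ix_i$ for Lebesgue-almost every data set. If $\est$ does not depend on the order of the data, it is almost everywhere the sample mean.
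\end{corollary}

This statement involves no distribution and no condition number. The quadratic threshold is of the right order, since $O(p^2)$ registers can store $p+2$ observations and return their Radon point.

\subsection{Contamination}

Tsai et al.\ \cite{tsai} also asked about streaming estimation with outliers. In the Mahalanobis loss, one adversarial outlier is too many, even for Gaussian data.

\begin{corollary}[One outlier]\label{cor:outlier}
Let $p\ge3$, let $\est$ use at most $(p-1)^2/8$ registers, and let $r>0$ be arbitrary. There is a nondegenerate Gaussian distribution for which, with probability at least $1/3$, one can change at most one observation so that $\|\est-\mu\|_\Sigma>r$.
\end{corollary}

\section{Proof Sketch of Theorems \ref{thm:reg} and \ref{thm:word}}

\paragraph{(i) A small state remembers few equations.}
Let $m=1$, so that the data lie on the hyperplane $y=\ip\beta g$. To first order, the state remembers certain linear combinations of the equations $y_i=\ip\beta{g_i}$. Remembering $k$ of them costs about $k(d-2k)$ registers, because each of $k$ basis elements contains a different fresh sample. The number $k$ grows by at most one per step, so it never passes $d/4$. The remembered equations are therefore linearly independent. They stay consistent with some hyperplane when the data are moved slightly off this one.

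\paragraph{(ii) The estimator cannot branch on the displacement.}
By (i), a small displacement has the same effect on any single step as a small change of the hyperplane and of the points on it. The estimator therefore follows the same branch with high probability, and its output moves linearly. With bits in place of registers, we cut the stream into blocks of about $d/40$ samples. After we reveal about $M/(\lambda d)$ linear combinations of a block, a Fourier estimate shows that the posterior of $\beta$ is smooth in all other directions. This replaces the dimension count.

\paragraph{(iii) Linear estimators have polynomial tails.}
In each thin direction the estimator acts as a weighted average whose weights do not depend on where the outliers are. Tracking a shift of the mean forces the weights to sum to about one. Accuracy on Gaussian noise bounds their Euclidean norm. Accuracy against rare outliers of each size bounds how many weights exceed each level. These requirements are incompatible unless \eqref{eq:main} holds.

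\section{Conclusion and Future Direction}

In the Mahalanobis loss, robustness to heavy tails requires about as much memory as a covariance matrix. With less, the running average is minimax optimal. Three questions remain open here. The first is whether the bound $p/(N\delta)$ for $q=2$ persists for all $N$ when the condition number is only polynomial in $p/\delta$. The second is how many passes over the data remove the obstruction. The third is whether $O(p^2)$ registers suffice for exponential concentration at every confidence level.

\appendix

\section{Organization}

Appendices~\ref{app:reg} and~\ref{app:bits} prove the two parts of Theorem~\ref{thm:lin} and are independent of each other. Appendix~\ref{app:red} deduces Theorems~\ref{thm:reg} and~\ref{thm:word}. Appendix~\ref{app:cor} proves Proposition~\ref{prop:upper} and the corollaries.

\section{Proof of Theorem \ref{thm:lin}(a)}\label{app:reg}

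By dominated convergence we may fix the seed. Append a dummy observation $x_{N+1}$ of the form \eqref{eq:stream}, with $z_{N+1}=0$, so that the output map is step $N+1$.

A \emph{branch} is a choice of one piece for each step. There are countably many branches. Fix one, and replace each $F_t$ by the analytic map attached to its piece. Then each $S_t$ is an analytic function of $x_1,\dots,x_t$ on an open set of inputs, and this set contains every input that follows the branch. All statements below concern inputs in this open set.

We use the following standard fact. A matrix with analytic entries has locally constant rank outside a closed null set, because a nonzero analytic function on a connected open set vanishes only on a null set. Consider finitely many subspaces built from such matrices by kernels, images, sums and intersections. Near almost every point they have constant dimensions and analytic bases. We call these points \emph{generic}.

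\subsection{One hidden equation}

Let $m=1$. Write $x_i=(g_i,y_i)$ and $G=[g_1,\dots,g_{N+1}]$. At an input with $y_i=\ip\beta{g_i}$ for all $i$, define linear forms on the space of all inputs by
\[
\omega_i=\mathrm dy_i-\ip{\beta}{\mathrm dg_i}.
\]
Regard $\R^t$ as the span of $e_1,\dots,e_t$ in $\R^{N+1}$, and set
\[
H_t=\Bigl\{h\in\R^t:\ \sum_i h_i\omega_i\text{ lies in the row space of }\mathrm dS_t\Bigr\},\qquad K_t=GH_t\subseteq\R^d .
\]
Both spaces depend only on $(\beta,g_1,\dots,g_t)$. By the chain rule, each row of $\mathrm dS_t$ is a combination of rows of $\mathrm dS_{t-1}$ plus a form in $\mathrm dx_t$. Hence
\begin{equation}\label{eq:nest}
H_t\subseteq H_{t-1}\oplus\R e_t,\qquad\text{and so}\qquad H_t\cap\R^i\subseteq H_{i-1}\oplus\R e_i\quad(i\le t).
\end{equation}
Let $k\ge1$ be an integer nearest to $d/4$. Then $k(d-2k)\ge d^2/8-1/2$, so
\begin{equation}\label{eq:count}
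kd>s+k(2k-1).
\end{equation}

\begin{lemma}\label{lem:few}
For almost every $(\beta,G)$ and every $0\le t\le N$, we have $\dim H_t<k$, and $G$ is injective on $H_t\oplus\R e_{t+1}$.
\end{lemma}

\begin{proof}
We use induction on $t$. The case $t=0$ is clear. By \eqref{eq:nest} and the induction hypothesis, almost everywhere $\dim H_t\le k$ and $G$ is injective on $H_t$. It suffices to exclude $\dim H_t=k$. Indeed, $K_t$ is then a proper subspace that does not depend on $g_{t+1}$, so $g_{t+1}\notin K_t$ almost everywhere.

Suppose that $\dim H_t=k$ on a set of positive measure, and work near a generic point of that set.

\emph{Step 1: $K_t$ is a function of $\beta$ and the state.}
Let $\Theta(\beta,G)=(\beta,S_t)$, with $S_t$ evaluated at $y_i=\ip\beta{g_i}$. This map has constant rank. It therefore maps a neighborhood onto a manifold $\mathcal M$ whose tangent space is the range of $\mathrm d\Theta$.

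The vector $(\dot\beta,0)$ is tangent to $\mathcal M$ exactly when some input variation $\dot X$ satisfies
\[
\mathrm dS_t(\dot X)=0,\qquad \omega_i(\dot X)=\ip{g_i}{\dot\beta}\quad(i\le t).
\]
This linear system is solvable exactly when $\sum_ih_i\ip{g_i}{\dot\beta}=0$ for all $h\in H_t$, that is, when $\dot\beta\perp K_t$. So $K_t$ is determined by the tangent space of $\mathcal M$. It therefore has a basis matrix $Q\in\R^{d\times k}$ that is an analytic function of the point $\Theta(\beta,G)\in\mathcal M$.

\emph{Step 2: $K_t$ has too many degrees of freedom.}
The dimensions of the spaces $H_t\cap\R^i$ are locally constant. Hence $H_t$ has an analytic basis $h^1,\dots,h^k$ whose last nonzero entries equal $1$ and occur at fixed positions $t_1<\dots<t_k$. For $i<t$, let $Q_i$ be an analytic basis matrix of $K_i$ that depends only on $(\beta,g_1,\dots,g_i)$. By \eqref{eq:nest},
\begin{equation}\label{eq:two}
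Gh^j=g_{t_j}+Q_{t_j-1}\,a_j=Q\,a_j'
\end{equation}
for analytic coefficient vectors $a_j$ of length at most $k-1$ and $a'_j$ of length $k$.

Vary only $g_{t_1},\dots,g_{t_k}$, keeping $\beta$ fixed and the data on the hyperplane. These variations form a space of dimension $kd$. By \eqref{eq:count}, some nonzero variation leaves $S_t$ and all $a_j,a_j'$ unchanged to first order. By Step 1 it also leaves $Q$ unchanged to first order. Let $j$ be the least index with $\dot g_{t_j}\ne0$. Then $Q_{t_j-1}$ is unchanged as well, and differentiating \eqref{eq:two} gives $\dot g_{t_j}=0$. This is a contradiction.
\end{proof}

\subsection{Several hidden equations}

Let $m$ be arbitrary. Write $u=(B,G)$, and let $\iota(u)$ be the input with $x_i=(g_i,Bg_i)$. Let $\Psi_t=(S_{t-1},x_t)$ be the argument of step $t$, viewed as a function of the whole input.

\begin{lemma}\label{lem:retract}
For almost every $u_0$ and every $t\le N+1$, there is an analytic map $\pi(u,X)$, defined near $(u_0,\iota(u_0))$, such that
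\[
\pi(u,\iota(u))=u\qquad\text{and}\qquad\Psi_t\bigl(\iota(\pi(u,X))\bigr)=\Psi_t(X).
\]
\end{lemma}

\begin{proof}
We first show that $\mathrm d(\Psi_t\circ\iota)$ and $\mathrm d\Psi_t$ have the same range for almost every $u_0$. If they do not, some nonzero form $\omega$ in the row space of $\mathrm d\Psi_t$ vanishes on the range of $\mathrm d\iota$. Vanishing on variations of $G$ gives
\[
\omega=\sum_{i\le t}\ip{h_i}{\mathrm dy_i-B\,\mathrm dg_i},\qquad h_i\in\R^m .
\]
Vanishing on variations of $B$ gives $\sum_ih_ig_i^\top=0$. Choose $j$ such that the vector $h=(h_{ij})_{i\le t}$ is nonzero. Then $Gh=0$.

Freeze the rows $\beta_l$ of $B$ with $l\ne j$, and substitute $y_{il}=\ip{\beta_l}{g_i}$ into the update rules. This gives an analytic computation with $s$ registers and $m=1$. The form $\omega$ pulls back to $\sum_ih_{ij}\omega_i$, so $h\in H_{t-1}\oplus\R e_t$ for this computation. By Lemma~\ref{lem:few} and Fubini's theorem, this happens only on a null set.

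Next we show by induction on $t$ that $\Psi_t$ has constant rank in a full neighborhood of $\iota(u_0)$, and we construct $\pi$ along the way. The map $\Psi_1$ has constant rank.

Suppose that $\Psi_t$ has constant rank. It maps a neighborhood of $\iota(u_0)$ onto a manifold, and by the first part $\Psi_t\circ\iota$ is a submersion to that manifold. Choose local coordinates $u=(\nu,\nu')$ in which this submersion is $u\mapsto\nu$. The map $\pi(u,X)=(\Psi_t(X),\nu')$ has the required properties.

For $t\le N$ it follows that $S_t(X)=(S_t\circ\iota)(\pi(u_0,X))$. At a generic $u_0$ the map $S_t\circ\iota$ has locally constant rank. The rank of $S_t$ is at most this value near $\iota(u_0)$, and at least this value at $\iota(u_0)$. By lower semicontinuity it is constant. Hence $\Psi_{t+1}=(S_t,x_{t+1})$ has constant rank too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}(a)]
Write the input $X(\varphi Z)$ as $\iota(u)+\varphi\bar Z$. Let $A_t$ be the piece that the fixed branch uses at step $t$, and let $U_t=\{u:\Psi_t(\iota(u))\in A_t\}$.

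Near almost every $u_0$, Lemma~\ref{lem:retract} shows that $\Psi_t(\iota(u)+\varphi\bar Z)\in A_t$ if and only if $\pi_\varphi(u)\in U_t$, where $\pi_\varphi(u)=\pi(u,\iota(u)+\varphi\bar Z)$. The maps $\pi_\varphi$ tend to the identity in $C^1$ near $u_0$. Approximating $\mathbf 1_{U_t}$ in $L^1$ by continuous functions gives $\mathbf 1_{U_t}\circ\pi_\varphi\to\mathbf 1_{U_t}$ in $L^1$ on a ball around $u_0$.

Countably many such balls cover almost all of the domain, and $u$ has a bounded density. So the probability that $X(0)$ follows the branch while $X(\varphi Z)$ does not tends to zero. Summing over branches by dominated convergence, the two inputs follow the same branch with probability tending to one. Let $D$ be the derivative in $Z$ of the analytic output map of the branch of $X(0)$. Taylor's theorem completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lin}(b)}\label{app:bits}

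Throughout this appendix $d$ is large, and
\[
\Gamma=e^{\lambda d},\qquad \rho=e^{-50\lambda},\qquad k=\lceil M/(\lambda d)\rceil+2 .
\]
The hypothesis gives $kL\le d/40$, so $k\le n$. Fix a subspace $E\subseteq\R^d$ with $\dim E-2k\ge d/2$.

\subsection{Decomposing a set of frames}

We consider linear isometries $O:\R^n\to E$. A \emph{cell of depth $j$} is specified by a $j$-dimensional subspace $H\subseteq\R^n$, a subspace $F\subseteq E$ of codimension $2j$, and an isometry $H\to E\ominus F$. It consists of all $O$ that extend this isometry and map $H^\perp$ into $F$. Each cell carries a uniform probability measure. The cell of depth $0$ contains all isometries.

A \emph{cap} of a cell is a set $\{O:\mathrm{dist}(a,O(H^\perp))\le r\}$, where $a\in\Pi_F\mathbb Q^d$ and $r>0$ is rational. A subset $\cA$ of the cell is \emph{spread} if it has positive measure and
\[
\Pr(\cC\mid\cA)\le\Gamma^2\Pr(\cC)\qquad\text{for every cap }\cC .
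\]

Let $j<n$ and $0\ne a\in F$. The values $h=O^\top a$ and $v=Oh$ split the cell, up to a null set, into cells of depth $j+1$. Their subspaces are $H+\R h$ and $F\ominus\mathrm{span}(a,v)$. The conditional law on each of them is uniform, by rotation invariance. Since $\mathrm{dist}(a,O(H^\perp))=\|a-v\|$, every cap defined by $a$ is a union of these smaller cells.

\begin{lemma}\label{lem:decomp}
Let $\cA$ have measure $\alpha$ in a cell of depth at most $k-l$. Outside a remainder of measure at most $\sqrt\alpha\,(2/\Gamma)^l$, the set $\cA$ can be measurably partitioned into spread subsets of cells of depth at most $k$. Conditionally on its part, $O$ is uniform on that part.
\end{lemma}

\begin{proof}
For $l=0$ put all of $\cA$ in the remainder. For $l\ge1$ let $\cA_1=\cA$. While $\cA_i$ has positive measure and is not spread, consider the caps that violate the definition. Choose one, $\cC_i$, for which $\alpha_i=\Pr(\cC_i\cap\cA_i)$ is at least half of the supremum, and put $\cA_{i+1}=\cA_i\setminus\cC_i$. Taking the first such cap in a fixed enumeration makes all choices measurable in any parameters.

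The set left at the end is null or spread. Otherwise some cap would violate the definition for it, and hence for all late $\cA_i$. That would keep $\alpha_i$ bounded away from zero, which is impossible. If this set is not null, it is one part.

Let $r_i=\Pr(\cA_i)$. Then $\alpha_i=r_i-r_{i+1}$ and $\Pr(\cC_i)\le\alpha_i/(\Gamma^2r_i)$. Split $\cC_i$ into cells as described above, and apply the induction hypothesis to the portion of $\cA_i$ in each. By the Cauchy--Schwarz inequality, the total remainder is at most
\[
\Bigl(\frac2\Gamma\Bigr)^{l-1}\sum_i\sqrt{\Pr(\cC_i)\,\alpha_i}
\le\Bigl(\frac2\Gamma\Bigr)^{l-1}\frac1\Gamma\sum_i\frac{r_i-r_{i+1}}{\sqrt{r_i}}
\le\Bigl(\frac2\Gamma\Bigr)^{l}\sqrt\alpha .\qedhere
\]
\end{proof}

\subsection{Spread frames give smooth laws}

\begin{lemma}\label{lem:smooth}
Let $O$ be uniform on a spread subset of a cell of depth at most $k$, with subspaces $H$ and $F$. Put $V=O(H^\perp)$. Suppose that each of the random vectors $Y,Y'\in F$ has the form $h+\Pi_{F\ominus V}\gamma$, where $\gamma$ is standard normal and independent of $(O,h)$. Then
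\[
\TV(Y,Y')\le 6d^{3/2}e^{40\lambda}\,\E\|Y-Y'\|+\Pr(\|Y\|>d)+\Pr(\|Y'\|>d)+2e^{-\lambda d}.
\]
\end{lemma}

\begin{proof}
Let $f=\dim F\in[d/2,d]$, so that $\dim V\le f/20$. For $0\ne\xi\in F$ put $\Delta=\mathrm{dist}(\xi,V)^2/\|\xi\|^2$. Under the uniform measure on the whole cell, the lower tail bound for random projections \cite[Lemma 2.2]{dg} gives
\[
\Pr(\Delta\le x)\le(3x)^{(f-\dim V)/2}.
\]
With $a=3f/8$ it follows that $\E\Delta^{-a}\le5\cdot3^a$.

The characteristic function $\chi$ of $Y$ satisfies $|\chi(\xi)|\le\E e^{-\mathrm{dist}(\xi,V)^2/2}$, with the expectation taken over the spread set. Integrate the definition of spread over the radius, use continuity in $\xi$, and apply $e^{-x/2}\le(a/x)^a$. This gives
\[
|\chi(\xi)|\le5\Gamma^2\bigl(2d/\|\xi\|^2\bigr)^{3f/8}.
\]
Put $R=e^{40\lambda}$. Unit spheres have uniformly bounded surface area, so
\begin{equation}\label{eq:tail}
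\int_{\|\xi\|>R}|\chi|^2\le C\,\Gamma^4(2d)^{3f/4}R^{-f/2}\le e^{6\lambda d}e^{-10\lambda d}=e^{-4\lambda d}.
\end{equation}
In particular $Y$ has a density $\psi\in L^2$. The same holds for $Y'$, with density $\psi'$.

Identify $F$ with $\R^f$. Let $A=[-dR,dR]^f$ and $A'=[-(d+1)R,(d+1)R]^f$. Let $\kappa$ be the kernel with Fourier transform $|A|^{-1}\mathbf 1_A*\mathbf 1_{A'}$. This transform takes values in $[0,1]$ and equals $1$ on $[-R,R]^f$. The kernel is a constant multiple of the product of the inverse transforms of $\mathbf 1_A$ and $\mathbf 1_{A'}$. The Cauchy--Schwarz inequality and Plancherel's theorem therefore give
\[
\|\kappa\|_1\le(|A'|/|A|)^{1/2}\le2,\qquad\|\partial_i\kappa\|_1\le 2(2d+1)R\le6dR .
\]
Hence $\|\psi*\kappa-\psi'*\kappa\|_1\le6d^{3/2}R\,\E\|Y-Y'\|$.

By \eqref{eq:tail}, $\|\psi-\psi*\kappa\|_2\le e^{-2\lambda d}$. The ball of radius $d$ has volume at most $e^{2\lambda d}$, so the $L^1$ norm of $\psi-\psi*\kappa$ on that ball is at most $e^{-\lambda d}$. The same holds for $\psi'$. Adding the mass outside the ball proves the lemma.
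\end{proof}

\subsection{One block}

\begin{lemma}\label{lem:block}
Let $\beta$ and the $n$ columns of $G$ be independent standard normal vectors in $E$. Let $\Phi$ be a measurable function with at most $2^M$ values. There is a random tuple $(W,F,\beta',\Lambda)$, in which $F\subseteq E$ has codimension at most $2k$ and $\Lambda:\R^n\to E\ominus F$ has norm at most $1$, such that for every $z\in\R^n$ with $\|z\|\le\rho$,
\[
\TV\Bigl(\bigl(\Phi(G,G^\top\beta+z),\,\beta\bigr),\ \bigl(W,\,\beta'-\Lambda z+\rho\,\Pi_F\gamma'\bigr)\Bigr)\le d^{-7}.
\]
Here $\gamma'$ is standard normal and independent of the tuple.
\end{lemma}

\begin{proof}
Write $G=OQ$ with $Q=(G^\top G)^{1/2}$. Then $O$ is a uniform isometry independent of $Q$. Put $J=OQ^{-1}$, so that $G^\top J=I$. Let $\beta'$ be standard normal in $E$ and independent of $G$, and set $W=\Phi(G,G^\top\beta')$.

We have $\|Q^{-1}\|\le1$ except with probability $e^{-cd}$. On that event, replacing $\beta$ by $\beta'-Jz$ changes its conditional law given $G$ by at most $\rho$ in total variation. This replacement turns the first pair in the statement into $(W,\beta'-Jz)$.

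Write $\beta'=O\bar y+\Pi_{E\ominus\mathrm{range}(O)}\gamma$. Here $\bar y\in\R^n$ and $\gamma$ are standard normal, and $O,Q,\bar y,\gamma$ are independent. Condition on $(Q,\bar y)$. Then $W=\Phi(OQ,Q\bar y)$ is a function of $O$. Apply Lemma~\ref{lem:decomp} with $l=k$ to each of its level sets. By the Cauchy--Schwarz inequality, the remainders have total measure at most $2^{M/2}(2/\Gamma)^k\le e^{-\lambda d}$.

If $O$ lies in a remainder, or $\|Q^{-1}\|>1$, or $\|\bar y\|>d/4$, set $F=E$ and $\Lambda=0$. This has probability at most $e^{-cd}$. Otherwise condition on the part containing $O$. Let $H,F$ be the subspaces of its cell, put $V=O(H^\perp)$, and set
\[
\Lambda=\Pi_{E\ominus F}J=O\Pi_HQ^{-1}.
\]
The objects $W$, $F$, $\Lambda$ and $O\Pi_H$ are constant on the part.

The vectors $\beta'-Jz$ and $\beta'-\Lambda z+\rho\Pi_F\gamma'$ have the same component in $E\ominus F$. Conditionally, that component is a function of $\Pi_{E\ominus F}\gamma$. It is therefore independent of their components in $F$, which are
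\[
Y=\Pi_F(O\bar y-Jz)+\Pi_{F\ominus V}\gamma,\qquad Y'=\Pi_F(O\bar y+\rho\gamma')+\Pi_{F\ominus V}\gamma .
\]
We have $\E\|Y-Y'\|\le2\rho\sqrt d$, so Lemma~\ref{lem:smooth} gives $\TV(Y,Y')\le12d^2e^{-10\lambda}+e^{-cd}$. Since $\lambda\ge\log d$, all errors together are at most $d^{-7}$.
\end{proof}

\subsection{All blocks}

Pad the stream with ignored samples and cut it into $L$ blocks of $n$ samples. Let $z^{(t)}$ be the part of $z$ in block $t$. Note that $\|z\|\le e^{-52\lambda L}\le(\rho/(2d))^L$.

We construct tuples $(W_t,E_t,\beta_t,\Lambda_t)$, whose laws do not depend on $z$, with three properties:
\begin{itemize}
\item $E_t\subseteq\R^d$ has codimension at most $2kt$;
\item $\Lambda_t$ has range in $E_t^\perp$ and norm at most $(2d)^t$;
\item the pair formed by the state after $t$ blocks and $\beta$ is within $2td^{-7}$ in total variation of
\begin{equation}\label{eq:inv}
\bigl(W_t,\ \beta_t-\Lambda_tz+\rho^t\,\Pi_{E_t}\gamma\bigr),
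\end{equation}
where $\gamma$ is an independent standard normal vector.
\end{itemize}
For $t=0$ take $W_0=S_0$, $E_0=\R^d$, $\beta_0=0$ and $\Lambda_0=0$.

Given the tuple for some $t<L$, run block $t+1$ starting from \eqref{eq:inv}. Processing a fresh block cannot increase total variation. Let $G$ hold the block's vectors $g_i$, and write $G=G_\parallel+G_\perp$ with $G_\parallel=\Pi_{E_t}G$. Condition on the tuple and on $G_\perp$. The last coordinates of the block's samples are
\[
G^\top\beta_t+\rho^t\bigl(G_\parallel^\top\gamma+z'\bigr),\qquad z'=\rho^{-t}\bigl(z^{(t+1)}-G_\perp^\top\Lambda_tz\bigr).
\]
The new state is thus $\Phi(G_\parallel,G_\parallel^\top\gamma+z')$ for a function $\Phi$ that does not depend on $z$.

Except with probability $e^{-cd}$ we have $\|G_\perp\|\le d$, and then $\|z'\|\le\rho^{-t}(2d)^{t+1}\|z\|\le\rho$. In that case apply Lemma~\ref{lem:block} in $E=E_t$, with $\Pi_{E_t}\gamma$ in the role of $\beta$, and put
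\[
W_{t+1}=W,\quad E_{t+1}=F,\quad\beta_{t+1}=\beta_t+\rho^t\beta',\quad
\Lambda_{t+1}z=\Lambda_tz+\Lambda\bigl(z^{(t+1)}-G_\perp^\top\Lambda_tz\bigr).
\]
Otherwise keep the old tuple. The three properties then hold for $t+1$.

Finally take $W=W_L$, $\Lambda=\Lambda_L$ and $\beta^\circ=\beta_L+\rho^L\Pi_{E_L}\gamma$. The error is at most $2Ld^{-7}\le d^{-5}$. \qed

\section{Proofs of Theorems \ref{thm:reg} and \ref{thm:word}}\label{app:red}

\subsection{Test distributions}

Let $m=\lfloor p/2\rfloor\ge4$ and $d=p-m$. Here we allow $\delta\le1/50$. Put
\[
\tau=\frac1{4000},\qquad r=\tau\,\frac{\sqrt m}{N}\Bigl(\frac N\delta\Bigr)^{1/q},\qquad\eta=\frac\tau N,\qquad\cV=\{\pm m^{-1/2}\}^m .
\]
Then $\eta\le r/\sqrt m\le r/2$.

Fix a scale $\varphi>0$. For $B\in\R^{m\times d}$, $a\in\R^m$ and $\epsilon\in[0,1]$, let $P_{B,a,\epsilon}$ be the law of
\[
\bigl(g,\ Bg+\varphi(a+\xi+J)\bigr).
\]
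Here $g,\xi,J$ are independent, and $g,\xi$ are standard normal. The outlier $J$ is zero with probability $1-\epsilon$. Otherwise $J=\pm\sqrt m\,\epsilon^{-1/q}v$, with a uniform sign and a uniform $v\in\cV$.

Khintchine's inequality gives $\E|\ip Jx|^q\le q^{q/2}\|x\|^q$. Also $I\preceq\mathrm{Cov}(\xi+J)\preceq2I$. The class $\cP_q$ is invariant under invertible affine maps, so $P_{B,a,\epsilon}\in\cP_q$.

Write $\est=(\est_1,\est_2)\in\R^d\times\R^m$ and define the residual $R=(\est_2-B\est_1)/\varphi$. Then
\begin{equation}\label{eq:res}
\|\est-\mu\|_\Sigma\le r\quad\Longrightarrow\quad\|R-a\|\le\sqrt2\,r .
\end{equation}

Let $\ell_*$ be the largest integer with $4^{-\ell_*}\ge\max(\delta,\eta)$. For $0\le\ell\le\ell_*$ put $\epsilon_\ell=4^\ell\delta/N\le1/N$ and $A_\ell=\sqrt m\,\epsilon_\ell^{-1/q}$. The \emph{test distributions} for $B$ are $P_{B,0,0}$, the laws $P_{B,8rv,0}$ for $v\in\cV$, and the laws $P_{B,0,\epsilon_\ell}$. Set
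\[
\cZ=\{0,\,8r\mathbf 1\}\cup\{\pm A_\ell e_i:\ \ell\le\ell_*,\ i\le N\}\subset\R^N .
\]

Now let $B$ be standard normal. Let $R_v(z)$ be the value of $\ip vR$ on the input $x_i=(g_i,Bg_i+\varphi(\xi_i+z_iv))$. Let $\cB$ be a set of matrices. We say that the estimator is \emph{linear over $\cB$} if for each $v\in\cV$ there is a random pair $(\zeta,w)\in\R\times\R^N$ such that, for all $z\in\cZ$, $y\in\R$ and $x\ge0$,
\begin{equation}\label{eq:linear}
\Pr\bigl(|\zeta+\ip w{\gamma+z}-y|>x+\eta\bigr)\le\Pr\bigl(|R_v(z)-y|>x,\ B\in\cB\bigr)+\eta .
\end{equation}
Here $\gamma\in\R^N$ is standard normal and independent of $(\zeta,w)$.

\begin{lemma}\label{lem:reduce}
If the estimator is linear over $\cB$, then for some $B\in\cB$ and some test distribution for $B$, its loss exceeds $r$ with probability greater than $\delta$.
\end{lemma}

\begin{proof}
Suppose not. Draw $v$ uniformly from $\cV$, let $(\zeta,w)$ be the corresponding pair, and put $U=\zeta+\ip w\gamma$.

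\emph{The weights have small Euclidean norm.}
Use $P_{B,0,0}$. When $\|R\|^2\le2r^2$, the average of $\ip vR^2$ over $v$ is at most $2r^2/m$. By \eqref{eq:res}, Markov's inequality and \eqref{eq:linear},
\[
\Pr\bigl(|U|>21r/\sqrt m\bigr)\le\delta+\tfrac1{200}+\eta\le0.03 .
\]
Given $(\zeta,w)$ with $\|w\|\ge42r/\sqrt m$, this event has probability at least $0.6$, because $U$ is normal with variance $\|w\|^2$. Hence
\begin{equation}\label{eq:l2}
\Pr\bigl(\|w\|\ge42r/\sqrt m\bigr)\le0.05 .
\end{equation}

\emph{The weights sum to at least one half.}
Use $P_{B,0,0}$ and $P_{B,8rv,0}$. By \eqref{eq:res} and \eqref{eq:linear}, each of $|U|$ and $|U+8r(\sum_iw_i-1)|$ exceeds $2r$ with probability at most $\delta+\eta$. Hence
\begin{equation}\label{eq:sum}
\Pr\Bigl(\sum_iw_i<\tfrac12\Bigr)\le0.05 .
\end{equation}

\emph{Few weights exceed each level.}
Under $P_{B,0,\epsilon_\ell}$, the sample has exactly one outlier with probability at least $N\epsilon_\ell/3=4^\ell\delta/3$. Given this event, the loss exceeds $r$ with probability at most $3\cdot4^{-\ell}$. The position, sign and direction of the outlier are uniform. So \eqref{eq:res} and \eqref{eq:linear} give
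\[
\frac1{2N}\sum_{i=1}^N\sum_{\pm}\Pr\bigl(|U\pm A_\ell w_i|>2r\bigr)\le3\cdot4^{-\ell}+\eta\le4^{1-\ell}.
\]
If $A_\ell|w_i|>2r$, the event on the left occurs for at least one sign. Moreover $2r/A_\ell=2\tau4^{\ell/q}/N\le2^{\ell+1}\tau/N$. Therefore
\begin{equation}\label{eq:levels}
\E n_\ell\le8N4^{-\ell},\qquad\text{where }n_\ell=\#\{i:|w_i|>2^{\ell+1}\tau/N\}.
\end{equation}

\emph{Contradiction.}
Call a weight large if it is counted by $n_{\ell_*}$. The absolute values of the other weights sum to at most
\[
2\tau+\sum_{\ell<\ell_*}2^{\ell+2}\tau\,n_\ell/N .
\]
By \eqref{eq:levels} this has mean at most $66\tau$, so it is at most $660\tau$ with probability at least $0.9$.

Also $\E n_{\ell_*}\le32N\max(\delta,\eta)$. If $\delta<\eta$, there are no large weights with probability at least $0.9$. If $\delta\ge\eta$, then $n_{\ell_*}\le320N\delta$ with probability at least $0.9$. In that case, outside the event in \eqref{eq:l2}, the large weights contribute at most
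\[
\sqrt{320N\delta}\cdot\frac{42r}{\sqrt m}\le756\,\tau\,(\delta/N)^{1/2-1/q}\le756\,\tau .
\]
So $\sum_i|w_i|\le1416\tau<1/2$ with probability at least $0.75$. This contradicts \eqref{eq:sum}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reg}}

We have $s\le p^2/32\le d^2/8$, so Theorem~\ref{thm:lin}(a) applies. By dominated convergence it also holds for a random $Z$ that is independent of $B$, the $g_i$ and the seed.

Write $\xi_i=\gamma_iv+\xi_i^\perp$ with $\xi_i^\perp\perp v$. Then $R_v(z)-\zeta-\ip w{\gamma+z}$ tends to zero in probability as $\varphi\to0$. Here $w$ is read off from $D$, $B$ and $v$. The term $\zeta$ collects the residual at $X(0)$ and the linear contribution of the $\xi_i^\perp$. It may depend on $\varphi$, but the pair $(\zeta,w)$ does not depend on $z$ and is independent of $\gamma$.

The sets $\cV$ and $\cZ$ are finite. So for small $\varphi$ the estimator is linear over the set of all matrices, and Lemma~\ref{lem:reduce} applies. \qed

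\subsection{Proof of Theorem \ref{thm:word}}

The hypotheses imply that $p$ is large and $T\le\sqrt p$.

\emph{Case (i).}
We prove it for all $N\le2Tp$ and $\delta\le1/50$. Then $L\le CT$. Take $\varphi=2^{-b/4}$ and $\lambda=b/(C_1T)$, with the constant $C_1$ so large that $e^{-52\lambda L}\ge2^{-b/8}$. With suitable constants in the theorem, $\lambda\ge\log d$. Moreover $M=sb$ satisfies
\[
L\Bigl(\frac{M}{\lambda d}+3\Bigr)\le C\,\frac{sT^2}{p}\le\frac d{40}.
\]

Fix $v$.Condition on the seed, on $(I-vv^\top)B$ and on the $\xi_i^\perp$. The estimator becomes a deterministic algorithm with $2^M$ states. It reads the pairs $(g_i,\ip\beta{g_i}+\varphi(\gamma_i+z_i))$, where $\beta=B^\top v$ is standard normal.

Every $z\in\cZ$ has norm at most $\sqrt{pN/\delta}$, and $\|\gamma\|\le pN$ except with probability $e^{-p}$. On that event $\varphi\|\gamma+z\|\le2^{-b/8}$, so Theorem~\ref{thm:lin}(b) applies. The output is a function of the final state. Hence $R_v(z)$ is within $d^{-5}+e^{-p}$ in total variation of $\zeta+\ip w{\gamma+z}$, where
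\[
\zeta=\frac{\ip v{\est_2(W)}-\ip{\beta^\circ}{\est_1(W)}}{\varphi},\qquad w=\Lambda^\top\est_1(W).
\]

Let $\cB=\{B:\|B\|\le p\}$, which has probability at least $1-e^{-p}$. Since $N\le2p^{3/2}$, we have $d^{-5}+2e^{-p}\le\eta$. So the estimator is linear over $\cB$, and Lemma~\ref{lem:reduce} applies.

For $B\in\cB$, every test distribution has $\|\mu\|\le8r\varphi\le1$. The eigenvalues of its covariance lie in
\[
\bigl[\varphi^2/(p+1)^2,\ (p+1)^2\bigr]\subseteq\bigl[2^{-3b/4},\,2^{b/2}\bigr].
\]

\emph{Case (ii).}
We may assume $N>Tp\ge p/\delta$. Let $N'=\lceil p/\delta\rceil\le\min(N,2Tp)$ and $\epsilon=N'/(2N)$. From the given estimator we build one for $N'$ samples with the same memory. In each of the $N$ positions, it feeds in the next real sample with probability $\epsilon$, and the zero vector otherwise. It then outputs $\est/\epsilon$. The positions are part of the seed. It runs out of real samples with probability at most $e^{-N'/6}\le\delta$.

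Apply case (i) with $N'$ samples and failure probability $2\delta$. This gives a test distribution $P$, with parameters $(\mu,\Sigma)$, on which the new estimator has loss greater than $r'=\tau\sqrt{m/(2N'\delta)}$ with probability greater than $2\delta$.

Let $\tilde P$ equal $P$ with probability $\epsilon$ and the point mass at zero otherwise. Its mean is $\epsilon\mu$ and its covariance is $\tilde\Sigma=\epsilon\Sigma+\epsilon(1-\epsilon)\mu\mu^\top$. Since $\|\mu\|_\Sigma\le8r'\le1$, we have $\epsilon\Sigma\preceq\tilde\Sigma\preceq2\epsilon\Sigma$. So $\tilde P$ meets the bounds on the mean and covariance in the theorem. On $N$ samples from $\tilde P$, with probability greater than $\delta$,
\[
\|\est-\epsilon\mu\|_{\tilde\Sigma}^2\ge\frac\epsilon2\,\|\est/\epsilon-\mu\|_\Sigma^2>\frac{\epsilon\,r'^2}2=\frac{\tau^2m}{8N\delta}.
\]
This is \eqref{eq:main} for $q=2$. \qed

\section{Proofs of Proposition \ref{prop:upper} and the Corollaries}\label{app:cor}

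\subsection{Proof of Proposition \ref{prop:upper}}

(a) For $q=2$ this is Markov's inequality. For $q>2$, the vectors $Y_i=\Sigma^{-1/2}(x_i-\mu)$ are isotropic and satisfy $\E\|Y_i\|^q\le(4qp)^{q/2}$. The Fuk--Nagaev inequality of Einmahl and Li \cite{el}, specialized to independent centered isotropic vectors, states that
\[
\Pr\Bigl(\Bigl\|\sum_iY_i\Bigr\|\ge2\,\E\Bigl\|\sum_iY_i\Bigr\|+x\Bigr)\le e^{-x^2/(3N)}+C_q\,x^{-q}\sum_i\E\|Y_i\|^q .
\]
Since $\E\|\sum_iY_i\|\le\sqrt{Np}$, the claim follows.

(b) Store the means $Y_1,\dots,Y_K$ of $K=\lceil48p\log(2/\delta)\rceil$ buckets of size $\lfloor N/K\rfloor$. For each set $I$ of at most $K/(2p+2)$ indices, let
\[
Z_I=\Bigl\{\sum_ia_iY_i:\ \sum_ia_i=1,\ \ 0\le a_i\le2/K,\ \ a_i=0\text{ for }i\in I\Bigr\}.
\]
Any $p+1$ of these convex sets contain the average of the $Y_i$ that none of them excludes. By Helly's theorem they all have a common point. Output the common point of least norm, which is a semialgebraic function of the $Y_i$.

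For the analysis, change coordinates so that the $Y_i$ are centered and isotropic. Each index belongs to $I=\{i:\|Y_i\|>4p\}$ with probability at most $1/(16p)$. By the Chernoff bound, $|I|\le K/(8p)$ except with probability $e^{-K/(48p)}\le\delta/2$.

Let $\Xi=\sup_{\|v\|=1}\sum_{i\notin I}|\ip{Y_i}v|$. Symmetrization and contraction give $\E\Xi\le K+2\sqrt{Kp}\le3K$. The summands lie in $[0,4p]$, so $\Xi/(4p)$ is self-bounding. The Bernstein-type bound for self-bounding functions \cite[Section 6.7]{blm} gives $\Pr(\Xi>4K)\le e^{-K/(27p)}\le\delta/2$.

Outside these two events, every point of $Z_I$ has norm at most $2\Xi/K\le8$. The loss is then at most $8/\sqrt{\lfloor N/K\rfloor}$. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

The upper bound is Proposition~\ref{prop:upper}(a). The first term of $r_q$ is the classical lower bound for the Gaussian location family, which holds for all estimators. The second term is Theorem~\ref{thm:reg}. \qed

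\subsection{Proof of Corollary \ref{cor:rigid}}

Take $m=1$. Write a data set as $(G,z)$, where $G$ holds the first $p-1$ coordinates as rows and $z\in\R^N$ holds the last coordinate. The stream $X(\varphi z)$ is the image of $(G,z)$ under the invertible map $(g,y)\mapsto(g,\ip\beta g+\varphi y)$. By equivariance,
\[
(-\beta,1)^\top\est(X(\varphi z))=\varphi\,\est_p(G,z),
\]
where the subscript now denotes a coordinate.

Theorem~\ref{thm:lin}(a) first shows that $(-\beta,1)^\top\est(X(0))=0$ almost surely. It then shows that $\est_p(G,z)=(-\beta,1)^\top Dz$ almost surely, for each $z$. By Fubini's theorem we may fix $\beta$, and so $\est_p(G,z)=\ip{w(G)}z$ almost everywhere.

Now add the $j$th row $G_j$ to $z$. By equivariance, $\est_j(G,z)=\ip{w(G)}{G_j}$ almost everywhere for $j<p$, and this does not depend on $z$. Permuting coordinates, each $\est_j$ is almost everywhere a function of the $j$th row alone. So $w(G)$ is constant. Translation equivariance gives $\sum_iw_i=1$, and invariance under reordering forces equal weights. This last step parallels the classical fact that a coordinatewise affine-equivariant estimator is a mean \cite{donoho}. \qed

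\subsection{Proof of Corollary \ref{cor:outlier}}

Suppose not. Take $m=1$ and a standard normal $\gamma\in\R^N$. Consider the streams $X(\varphi(\gamma+z))$ for $z=0$, $z=8r\mathbf 1$ and $z=10Nr\,e_i$ with $i\le N$. Given $\beta$, the first two are Gaussian samples, and each of the others differs from the first in one observation. So with probability at least $1/3$, the residuals satisfy
\[
|R(0)|\le r,\qquad|R(8r\mathbf 1)-8r|\le r,\qquad|R(10Nr\,e_i)|\le r\quad(i\le N).
\]
By Theorem~\ref{thm:lin}(a), for small $\varphi$ there are random $U$ and $w$ such that, with probability at least $0.9$, each of these residuals $R(z)$ is within $r$ of $U+\ip wz$. When both events occur, $|\sum_iw_i-1|\le1/2$ and $|w_i|\le0.4/N$ for every $i$. This is impossible. \qed

\end{document}
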